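# HOW SHORT CAN COMPETITIVE CYCLES BE? POSTERIOR PERFORMANCE UNDER ARBITRARY PRIORS

Claude

*Autonomous unpublished manuscript*

Two myopic Bayesian competitors repeat a 2 × 2 game whose best responses run in a cycle. Each regards the other as a Bernoulli process. With beta priors, the length $L_t$ of the $t$th cycle grows linearly. We ask what can happen under arbitrary priors on $(0,1)$, assuming only that each has mass on both sides of its owner's indifference point. We prove that, up to bounded factors, $L_t$ is nondecreasing with bounded increments, and that $\sum_t 1/(L_1+\cdots+L_t)<\infty$. When the equilibrium probabilities are rational, these are the only restrictions on the order of growth. In that case, for nondecreasing $f\ge1$, some pair of such priors keeps cumulative returns over $n$ plays within $O(f(n))$ of their equilibrium values if and only if $\sum_n1/(nf(n))<\infty$.

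(GAMES—NONCOOPERATIVE; DECISION ANALYSIS—SEQUENTIAL; NONCONJUGATE PRIORS)

## 1. Introduction

A conjugate prior is usually adopted for ease of calculation. A decision maker who faces nature loses little by this, since the data eventually overwhelm any prior of full support. The matter is less clear when he faces a competitor. Near a mixed equilibrium each player is repeatedly brought back to indifference, and there a small feature of his prior can decide what he does next.

Eliashberg [6] studied two competitors who hold beta priors over each other's behavior and maximize expected return at every play. In his Class (iii) games they pass through the four outcomes in a fixed order. Under integrality conditions on the returns and the priors, he found that the first $t$ cycles occupy a number of plays quadratic in $t$. The realized, or posterior, performance over $n$ plays therefore departs from its equilibrium value by amounts of order $\sqrt n$. He chose the beta family because other priors are hard to revise analytically. How much of his quadratic law is due to Bayesian behavior, and how much to that choice?

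With beta priors the model is Brown's fictitious play [3]. Its convergence was proved by Robinson [14] for zero-sum games and by Miyasawa [13] for 2 × 2 games. The square-root rate has since been established for diagonal games with fixed tie-breaking [1] and for symmetric play in rock-paper-scissors games [12]. It is now known to fail in some larger zero-sum games [2], [16]. These results use beliefs that are affine in the observed counts. For general priors of full support, convergence in 2 × 2 games follows from Diaconis and Freedman [5] and Fudenberg and Kreps [8]. That argument does not determine the lengths of the cycles or the best possible rate.

This paper treats all priors on $(0,1)$ with mass on both sides of the indifference point. In every Class (iii) game we show that cycles lengthen at most linearly, and that the times at which they end have summable reciprocals. The latter is the condition of the Müntz–Szász theorem of approximation theory. It excludes periodic play, and even cumulative errors of order $\log n$.

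When the equilibrium probabilities are rational, we prove a converse and so determine all possible orders of growth. In particular, arbitrarily small smooth changes of suitable beta densities then reduce the cumulative error from order $\sqrt n$ to $O((\log n)^{1+\epsilon})$. We also show that this improvement cannot hold for the frequency of an action whose equilibrium probability is irrational.

The model is set out in §2. The results and their proofs are in §3, followed by examples in §4. Some remaining questions are stated in §5.

## 2. The Competitive Situation with Arbitrary Priors

Player I has actions $\alpha_1,\alpha_2$ and Player II has actions $\beta_1,\beta_2$. The states are

$$\sigma_1=(\alpha_1,\beta_1),\quad \sigma_2=(\alpha_1,\beta_2),\quad \sigma_3=(\alpha_2,\beta_1),\quad \sigma_4=(\alpha_2,\beta_2).$$

Throughout, the game belongs to Class (iii) of [6]. That is, Player I strictly prefers to match the index of his opponent's action, and Player II strictly prefers not to. The game need not be zero-sum. Its unique equilibrium gives probabilities $p^*,q^*\in(0,1)$ to $\alpha_1,\beta_1$. We write $\pi(\sigma)$ for the equilibrium probability of state $\sigma$.

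Each player regards his opponent's choices as Bernoulli trials, the first action being a success. He holds a prior on $(0,1)$ for the success probability and revises it by Bayes' rule. Player I chooses $\alpha_1$ exactly when his posterior mean exceeds $q^*$. Player II chooses $\beta_1$ exactly when his posterior mean is below $p^*$. A prior is *admissible* if it has positive mass strictly on each side of its owner's threshold. A player with any other prior on $(0,1)$ never changes his action.

Under an admissible prior a success raises the posterior mean, and enough consecutive successes carry it above the threshold. Failures do the opposite. Hence the play consists of finite *runs* in the order $\sigma_4,\sigma_3,\sigma_1,\sigma_2$. Four such runs form a *cycle*. Let $L_t$ be the length of cycle $t$, and let $N_t$ be the number of plays completed at its end. A *block* is a maximal sequence of consecutive cycles with the same four run lengths.

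We write $A_n,B_n$ for the numbers of choices of $\alpha_1,\beta_1$ in the first $n$ plays. The next decision is said to be taken at time $n$. Positive constants $c,C$ may depend on the game and the priors, and may change from line to line. The notation $a_t\asymp b_t$ means $cb_t\le a_t\le Cb_t$.

To describe one player's rule, fix an admissible prior $\mu$ with threshold $q$. For $\theta\in(0,1)$ put

$$\eta=\log\frac{\theta(1-q)}{q(1-\theta)},\qquad \psi=\log(1-q+qe^\eta),\qquad X=\psi/\eta,$$

with $X=q$ at $\eta=0$. As a function of $\eta$, $\psi$ satisfies $0<\psi'<1$ and $0<\psi''\le1/4$. Thus $X$ increases with $\eta$, lies in $(0,1)$, and satisfies $|X-q|\le|\eta|/8$.

The likelihood of $r$ successes in $s$ trials, relative to that under $q$, is $e^{r\eta-s\psi}$. The posterior mean minus $q$ therefore has the sign of

$$F(r,s)=\int(\theta-q)e^{r\eta-s\psi}\,d\mu .\tag{2.1}$$

This function is holomorphic for $0<\operatorname{Re}r<\operatorname{Re}s$. At real points its derivative in $r$ is

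$$W(r,s)=\int(\theta-q)\eta\, e^{r\eta-s\psi}\,d\mu>0.\tag{2.2}$$

By Hölder's inequality, $\log W$ is jointly convex. For $s$ large and $r/s$ in a compact subset of $(0,1)$, we have $|\log W|\le Cs$. Convexity, applied on a slightly larger set, gives in the same range

$$|\partial_r\log W(r,s)|\le C.\tag{2.3}$$

We close this section with the sources of the methods. Ekström and Wang [7] showed that, for an arbitrary prior in an exponential family, the posterior concentrates along curves of constant posterior probability. Fudenberg, Lanzani and Strack [9] obtained concentration bounds without full support. We shall need different information, namely a bound on how much an indifference curve can bend. The energy function in Proposition 2 is adapted from the theory of fictitious play [1], [11], [12]. The use of Blaschke products comes from the standard proof of the Müntz–Szász theorem [15, Chapter 15].

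## 3. Analysis of Cycle Lengths and Posterior Performance

For a beta prior, the histories at which a player is indifferent lie on a straight line. Our first result shows that in general they lie on a curve of finite total curvature.

PROPOSITION 1. *For every admissible prior there is a real-analytic function $b$, defined for $s\ge s_0$, such that $F(r,s)$ has the sign of $r-b(s)$. Its slope stays in a compact subinterval of $(0,1)$. With $\Gamma(s)=\log W(b(s),s)$,*

$$\int_{s_0}^\infty\bigl(|b''|+|\Gamma''|\bigr)\,ds<\infty.\tag{3.1}$$

PROOF. Admissibility gives $F(1,s)<0<F(s-1,s)$ for large $s$. So $b$ exists, and it is analytic by (2.2).

Let $E$ denote expectation under the probability measure proportional to $(\theta-q)\eta e^{b(s)\eta-s\psi}d\mu$. Implicit differentiation gives $v:=b'=EX$. Put $g=\eta(v-X)$. For the functions $\phi$ of $\theta$ used below, $(E\phi)'=\operatorname{Cov}(\phi,g)$. The same rule holds conditionally on $\eta>0$ or on $\eta<0$, which we indicate by subscripts $\pm$. Write

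$$m_\pm=E_\pm X,\quad e_\pm=E_\pm\eta,\quad \gamma_\pm=\operatorname{Cov}_\pm(X,\eta)\ge0,\quad \Delta=m_+-m_-,$$

and let $\omega$ be the probability that $\eta<0$. Then $v=m_+-\omega\Delta$, and

$$m_+'=-E_+[\eta(X-m_+)^2]-\omega\Delta\gamma_+,$$

$$e_+'=-\operatorname{Cov}_+\bigl(X,\eta(\eta-e_+)\bigr)-\omega\Delta\operatorname{Var}_+\eta .$$

The last covariance is nonnegative. Indeed, $X$ is increasing, while the centered function $\eta(\eta-e_+)-\operatorname{Var}_+\eta$ changes sign once on $\eta>0$, from negative to positive. Using also the symmetry $\theta\mapsto1-\theta$, we obtain

$$m_+'\le-\omega\Delta\gamma_+,\qquad m_-'\ge(1-\omega)\Delta\gamma_-,\qquad e_+'\le0\le e_-'.\tag{3.2}$$

The four functions $m_\pm,e_\pm$ are thus monotone and bounded, so their derivatives are integrable. Also $v\in[m_-(s_0),m_+(s_0)]$.

It remains to control the weight $\omega$. We have

$$\omega'=\omega(1-\omega)(E_-g-E_+g)=\omega(1-\omega)\bigl[\gamma_+-\gamma_-+\Delta(e_+-e_-)(\omega-\bar\omega)\bigr],$$

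where $\bar\omega=-e_-/(e_+-e_-)$. Put $u=m_+-\bar\omega\Delta$. Since $\Delta\le(e_+-e_-)/8$, we have $\Delta|\bar\omega'|\le|e_+'|+|e_-'|$. Hence $u'$ is integrable.

Substitute the formula for $\omega'$ into $v'=(1-\omega)m_+'+\omega m_-'-\Delta\omega'$. By (3.2),

$$v'=\rho\,(v-u)+\xi,\qquad \rho=\omega(1-\omega)\Delta(e_+-e_-)\ge0,\qquad |\xi|\le2(|m_+'|+|m_-'|).$$

Almost everywhere, therefore,

$$|v-u|'\ge\rho|v-u|-|\xi|-|u'|.$$

As $|v-u|\le1$, integration shows that $\rho|v-u|$ is integrable. So is $v'=b''$.

Finally, $\Gamma'=Eg$ and $\Gamma''=\operatorname{Var}g+v'E\eta$. Both $Eg$ and $E\eta$ are bounded, because $E|\eta|$ is. Integrating the identity for $\Gamma''$ shows that the nonnegative function $\operatorname{Var}g$ is integrable. This proves (3.1). ∎

We can now follow the two players together.

PROPOSITION 2. *For every pair of admissible priors there is a positive nondecreasing sequence $G_t$ with bounded increments such that each run of cycle $t$ has length $\asymp G_t$. In particular, $L_t=O(t)$. Moreover, the first $t$ cycles meet only $O(L_t)$ blocks.*

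PROOF. We ignore finitely many plays and begin at a switch into $\sigma_4$. Let $b^{\rm I},b^{\rm II}$ be the two curves, and put

$$x_n=b^{\rm I}(n)-B_n,\qquad y_n=A_n-b^{\rm II}(n).$$

Let $q_n,p_n$ be the increments of $b^{\rm I},b^{\rm II}$ on $[n,n+1]$. Then

$$x_{n+1}=x_n+q_n-\mathbf 1_{y_n<0},\qquad y_{n+1}=y_n-p_n+\mathbf 1_{x_n<0}.\tag{3.3}$$

By Proposition 1, $p_n$ and $q_n$ stay away from 0 and 1, and $\delta_n=|p_{n+1}-p_n|+|q_{n+1}-q_n|$ is summable. Define the energy

$$H_n=(p_n-\mathbf 1_{x_n<0})x_n+(q_n-\mathbf 1_{y_n<0})y_n\asymp|x_n|+|y_n|.$$

Define the overshoot $o_n$ to be $|x_n|$ if Player I switches at time $n$, $|y_n|$ if Player II does, and zero otherwise. Thus $0\le o_n\le1$.

The step (3.3) leaves the linear form defining $H_n$ unchanged. Updating the indicators adds $o_{n+1}$, and updating the slopes multiplies the result by $e^{O(\delta_n)}$. Hence

$$H_{n+1}=e^{O(\delta_n)}(H_n+o_{n+1}).\tag{3.4}$$

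The initial energy is positive, so $H_n\asymp1+\sum_{m\le n}o_m$. Take $G_t=1+\sum_{m\le N_t}o_m$, whose increments are at most 4.

If the run of $\sigma_4$ in cycle $t$ extends from time $n$ to time $n'$, then

$$\sum_{n\le m<n'}p_m=y_n-y_{n'}=\frac{H_n-p_no_n}{q_n}+o_{n'}.$$

Since $n'-n\ge1$, this gives $n'-n\asymp G_t$. More precisely,

$$n'-n=\frac{H_n}{p_nq_n}+O\Bigl(\sum_{n\le m\le n'}(o_m+G_t\delta_m)\Bigr).\tag{3.5}$$

The other three runs satisfy the same estimates, with denominators $p_n(1-q_n)$, $(1-p_n)(1-q_n)$ and $(1-p_n)q_n$.

By (3.4) and (3.5), corresponding runs in cycles $t$ and $t+1$ differ in length by at most $C\sum(o_m+G_t\delta_m)$, summed over $N_{t-1}\le m\le N_{t+1}$. Over the first $t$ cycles these bounds total $O(G_t)$. Each change of block accounts for at least 1. ∎

Proposition 2 would still allow the overshoots to die out and the play to become periodic. To exclude this, and more, we count zeros of holomorphic functions. We use Blaschke's theorem in the following form: if a bounded holomorphic function on a right half-plane is not identically zero, then any sequence of its distinct positive zeros tending to infinity has summable reciprocals [15, Chapter 15]. We also need a local version. Below, $s$ denotes $\operatorname{Re}z$.

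LEMMA 1. *Let $w$ be real and let $f$ be holomorphic near $\Omega=\{s\ge w,\ |z-w|\le R\}$. Suppose $|f(z)|\le e^{\Lambda(s)}$ on $\Omega$, with $\Lambda$ affine, and that $f$ vanishes on a finite set $Z\subset(w,w+R/2]$. If $z\in\Omega$ and $|z-w|\le\zeta-w$ for all $\zeta\in Z$, then*

$$|f(z)|\le\exp\Bigl(\Lambda(s)-\frac{s-w}{5}\sum_{\zeta\in Z}\frac1{\zeta-w}\Bigr).$$

PROOF. Take $w=0$ and put $\zeta^*=R^2/\zeta\ge4\zeta$. The function

$$Q_\zeta(z)=\frac{(\zeta-z)(\zeta^*+z)}{(\zeta+z)(\zeta^*-z)}$$

has modulus 1 on $\partial\Omega$, and its only zero in $\Omega$ is $\zeta$. The maximum principle gives $|f|\le e^{\Lambda(s)}\prod|Q_\zeta|$. For $|z|\le\zeta$,

$$-\log|Q_\zeta(z)|=\int_\zeta^{\zeta^*}\frac{2s(r^2-|z|^2)}{|r^2-z^2|^2}\,dr\ge\int_{2\zeta}^{4\zeta}\frac{24s}{25r^2}\,dr\ge\frac{s}{5\zeta}.\qquad∎$$

PROPOSITION 3. *For every Class (iii) game and every pair of admissible priors,*

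$$\sum_t1/N_t<\infty.\tag{3.6}$$

The proof shows that short cycles force Player I's curve to cross rational lines many times. The crossings are zeros of $F$ along those lines. Most of the work lies in adding up the contributions of different lines.

PROOF. Let $F,W,b,\Gamma$ refer to Player I, and let $\nu$ be the finite measure $(|b''|+|\Gamma''|)\,ds$. We may discard any set of cycles whose contribution to (3.6) is finite.

*Step 1: short cycles lie along lines.* Discard the cycles with $L_t>\log^2N_t$. Only $O(2^r/r^2)$ of them end in $[2^r,2^{r+1})$, so their contribution is finite. Call the remaining cycles of a block a *stretch*. They are consecutive. By Proposition 2, only $O(\log^2s)$ stretches begin before time $s$.

Fix a large constant $C_0$. Discard each stretch with fewer than $C_0L^2$ cycles, where $L$ is its cycle length. This removes $O(\log^6s)$ cycles before time $s$, again a finite contribution.

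Consider a remaining stretch, with run lengths $(i,j,k,l)$. If $C_0$ is large enough, it contains two consecutive cycles over which $\sum\delta_n<L^{-2}$. During the $i+j$ consecutive choices of $\alpha_2$, $x_n$ passes from nonnegative to negative. So $j/(i+j)$ exceeds the average of $q_n$ over those plays. Likewise, $k/(k+l)$ is less than the average of $q_n$ over the following choices of $\alpha_1$. Thus

$$\frac{jl-ik}{(i+j)(k+l)}=\frac j{i+j}-\frac k{k+l}>-L^{-2}.\tag{3.7}$$

By integrality, $jl\ge ik$. The same argument for Player II gives $k/(j+k)-l/(l+i)>-L^{-2}$, and hence $ik\ge jl$.

Therefore $j/(i+j)=k/(k+l)$. Throughout the stretch, the points $(n,B_n)$ at which Player I switches lie on one line $r=\ell(s)$. Its slope is in $(0,1)$, and $L\ell$ has integer coefficients. The function $b-\ell$ is nonnegative at the start of each cycle and negative $i+j$ plays later. Choose a zero $\zeta$ between these times, one for each cycle. The chosen zeros are at least 1 apart, and it suffices to prove $\sum1/\zeta<\infty$.

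*Step 2: groups and links.* Merge successive remaining stretches that have the same line. This gives groups of zeros $Z_1,Z_2,\ldots$, with lines $\ell_m\ne\ell_{m+1}$. The function

$$f_m(z)=F(\ell_m(z),z)$$

vanishes on $Z_m$ but not identically. On a right half-plane it is holomorphic and bounded by $e^{Cs}$. If there are finitely many groups, Blaschke's theorem applied to each $e^{-Cz}f_m(z)$ ends the proof. We therefore assume that there are infinitely many, all finite, and consider only large $m$.

Let $z_m'<z_m$ be the last two points of $Z_m$, so that $1\le z_m-z_m'=O(\log^2z_m)$. Let $\epsilon_m$ be the larger value of $|\ell_{m+1}-\ell_m|$ at these two points. Then

$$|\ell_{m+1}(z)-\ell_m(z)|\le3(|z|+z_m)\epsilon_m.\tag{3.8}$$

Call $m$ *linked* if $|\ell_{m+1}(\zeta)-\ell_m(\zeta)|<e^{-\sqrt\zeta}$ at both points.

Suppose $m$ is linked, and let $L,L'$ be any cycle lengths in groups $m,m+1$. The nonzero function $LL'(\ell_{m+1}-\ell_m)$ has integer coefficients, and $L=O(\log^2z_m)$. Hence $L'\ge\exp(\sqrt{z_m}/2)$. Since the remaining cycles satisfy $L_t\le\log^2N_t$, it follows that

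$$\min Z_{m+1}\ge z_m^2.\tag{3.9}$$

From each linked group remove the zeros above $z_m'/2$. They contribute at most $8/z_m+4/L_{\min}$, where $L_{\min}$ is the least cycle length in the group. If $m'$ is the preceding linked index, then $z_m\ge z_{m'}^2$, and Proposition 2 gives $L_{\min}\ge c\exp(\sqrt{z_{m'}}/2)$. So the total removed is finite. Write $Z_m^\circ$ for what remains of $Z_m$. The points $z_m',z_m$ keep their original meaning.

*Step 3: an estimate for a chain.* A *chain* is an interval of indices $J,\ldots,K$ in which $J,\ldots,K-1$ are linked. We allow $J=K$ and take $J$ large. Choose $a\in[z'_{J-1},\min Z_J)$ such that $\epsilon=|b(a)-\ell_J(a)|$ lies in $(0,1]$. This is possible because $b-\ell_J$ is analytic, vanishes at $\min Z_J$, and is not identically zero. Put

$$d=\min(a/2,\ z_K-a),\qquad w=a-d,\qquad I=[w,\ 2z_K-w].$$

We claim that, with $C$ independent of the chain,

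$$\sum_{m=J}^K\ \sum_{\zeta\in Z_m^\circ}\frac1\zeta\le C\,\frac{d\,\nu(I)+\sqrt a+\log(1/\epsilon)}{a}.\tag{3.10}$$

Let $\Omega_m$ be the right half-disc centered at $w$, of radius $z_m'-w$ for $m<K$ and of radius $2(z_K-w)$ for $m=K$. By (3.8) and (3.9),

$$|\ell_K(s)-\ell_m(s)|\le1\qquad(0\le s\le z_m).\tag{3.11}$$

By Rolle's theorem, the slope of $\ell_K$ is a value of $b'$ on $I$. Consequently

$$|\ell_K(s)-b(s)|\le2+\nu(I)|s-a|\qquad(s\in I).$$

Here $\nu(I)$ is small and $|s-a|\le s$. So all points used below lie in a fixed region where (2.3) applies, and $f_m$ is holomorphic near $\Omega_m$.

On $I$, $\Gamma$ differs from its tangent at $a$ by at most $\nu(I)|s-a|$, and $|s-a|\le s-a+2d$. Define

$$\Phi(s)=\log W(\ell_K(s),s),\qquad \Lambda(s)=\Gamma(a)+\Gamma'(a)(s-a)+C_1\bigl[1+\nu(I)(s-a+2d)\bigr].$$

The function $\Phi$ is convex and $\Lambda$ is affine. We have $f_K(s)=\int_{b(s)}^{\ell_K(s)}W(r,s)\,dr$. Also $|f_K'(z)|\le e^{\Phi(s)}$, since $X$ and the slope of $\ell_K$ both lie in $(0,1)$. For a large enough constant $C_1$, (2.3) now gives

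$$\Phi\le\Lambda\ \text{ on } I,\qquad |f_K(z)/z|\le e^{\Lambda(s)}\ \text{ on }\Omega_K.$$

We prove by downward induction on $m$ that

$$|f_m(z)/z|\le P_m\,e^{\Lambda(s)-c_m(s-w)}\quad\text{on }\Omega_m,\tag{3.12}$$

where

$$P_m=1+\sum_{m\le m'<K}\frac1{z_{m'}}\le2,\qquad c_m=\frac15\sum_{m<m'\le K}\ \sum_{\zeta\in Z^\circ_{m'}}\frac1{\zeta-w}-\sum_{m\le m'<K}z_{m'}^{-1/2}.$$

The case $m=K$ has just been shown. Assume (3.12) for $m+1$. Since now $K>J$, we have $w=a/2$. Lemma 1 and (3.9) give

$$|f_{m+1}(z)/z|\le P_{m+1}\,e^{\Lambda(s)-(c_m+z_m^{-1/2})(s-w)}\qquad(s\ge w,\ |z-w|\le z_m-w).\tag{3.13}$$

Consider the convex function

$$\Psi(s)=\log\epsilon_m+\Phi(s)-\Lambda(s)+c_m(s-w).$$

At $w$ it is at most $\log\epsilon_m\le-\sqrt{z_m}/3$. Let $\zeta\in\{z_m',z_m\}$ be a point where $\epsilon_m$ is attained. Since $b(\zeta)=\ell_m(\zeta)$, (2.3) and (3.11) give $|f_{m+1}(\zeta)|\ge c\,\epsilon_me^{\Phi(\zeta)}$. By (3.13) and $\zeta-w\ge\zeta/2$,

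$$\Psi(\zeta)\le\log(Cz_m)-(\zeta-w)z_m^{-1/2}\le-\sqrt{z_m}/3.$$

Convexity gives the same bound throughout $[w,z_m']$. Now $|\partial_rF(r,z)|\le W(\operatorname{Re}r,s)$, so (3.8) yields on $\Omega_m$

$$|f_m(z)-f_{m+1}(z)|\le Cz_m\epsilon_me^{\Phi(s)}\le z_m^{-1}e^{\Lambda(s)-c_m(s-w)}.$$

Together with (3.13), this proves (3.12) for $m$.

Apply Lemma 1 once more, to $f_J(z)/z$ at $z=a$. We have

$$|f_J(a)|\ge c\,\epsilon\, e^{\Gamma(a)},\qquad \Lambda(a)=\Gamma(a)+C_1(1+2d\,\nu(I)),\qquad d\sum_{J\le m<K}z_m^{-1/2}\le C\sqrt a .$$

It follows that

$$\sum_{m=J}^K\ \sum_{\zeta\in Z_m^\circ}\frac d{\zeta-w}\le C\bigl(d\,\nu(I)+\sqrt a+\log(1/\epsilon)\bigr).$$

For either possible value of $d$ we have $d/(\zeta-w)\ge a/(2\zeta)$. This proves (3.10).

*Step 4: summation.* If all large indices are linked, fix $J$ and $a$ and let $K\to\infty$ in (3.10). The right side stays bounded, and we are done.

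Otherwise, divide the large indices into maximal chains. For each chain $J-1$ is not linked, so $|b-\ell_J|\ge e^{-\sqrt s}$ at $s=z'_{J-1}$ or at $s=z_{J-1}$. By continuity we can choose $a$ with $\epsilon=e^{-\sqrt a}$. The chain then contributes at most

$$C\bigl[(d/a)\nu(I)+a^{-1/2}\bigr].$$

Only $O(\log^2s)$ chains have $a\le s$, so $\sum a^{-1/2}<\infty$.

The intervals $[a,z_K]$ cover each point at most twice. Fix $s$ and consider the chains with $s\in I$. They satisfy $a\le2s$ and $z_K\ge s/2$. At most two have $a<s/2$, and each of these has $d/a\le1/2$. For the others $[a,a+d]\subset[s/2,3s]$, so their values of $d$ total at most $5s$. Thus $\sum d/a\le11$ over the chains with $s\in I$. Integrating against $\nu$ gives $\sum(d/a)\nu(I)<\infty$. ∎

REMARK. Suppose both indifference curves are straight, as they are for beta priors. The argument for (3.7), applied to two identical consecutive cycles, then gives both $jl>ik$ and $ik>jl$. So eventually every block is a single cycle, and Proposition 2 yields $L_t\asymp t$. This recovers the order of growth in [6, Proposition 5].

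We turn to the converse. The construction steers fictitious play through its ties, and then finds priors under which the desired choices are strictly optimal. Daskalakis and Pan [4] steered fictitious play through ties in order to slow it down. The opposite possibility, that favorable tie-breaking can keep the error bounded, is to our recollection noted for rock-paper-scissors in [12]. The return-map argument below resembles one used for polygonal outer billiards [10].

PROPOSITION 4. *Suppose $p^*$ and $q^*$ are rational. Let $G_t$ be positive and nondecreasing, with bounded increments and*

$$\sum_t1/(G_1+\cdots+G_t)<\infty.$$

*Then some pair of admissible priors has $L_t\asymp G_t$, with neither player ever indifferent. For any $\epsilon>0$, the densities can be taken infinitely differentiable on $(0,1)$ and within a factor $1\pm\epsilon$ of two beta densities that depend only on the game.*

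Together with Propositions 2 and 3, this determines all possible orders of growth of $L_t$ when the equilibrium is rational.

PROOF. Write $p,q$ for $p^*,q^*$, let $d$ be a common denominator, and put $Y=d^2p(1-p)(1-q)$. Fix $\kappa>Y/(1-p)$. The reference priors are

$$\mathrm{Beta}(\kappa q,\ \kappa(1-q))\ \text{ for Player I},\qquad \mathrm{Beta}(\kappa p+Y,\ \kappa(1-p)-Y)\ \text{ for Player II}.$$

For these priors $x_n=nq-B_n$ and $y_n=Y+A_n-np$. Both lie in $d^{-1}\mathbb Z$. Call a sequence of plays *conforming* if each player follows his reference rule whenever his coordinate is nonzero.

*Step 1: holds and climbs.* Call the point $(0,mY)$, for an integer $m\ge1$, *level $m$*. Play begins at level 1. Start in $\sigma_4$ at level $m$, and let each player switch as soon as his coordinate reaches zero. The run of each state $\sigma$ has length exactly $md^2\pi(\sigma)$, and the cycle ends at level $m$. Call this a *hold*.

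Alternatively, follow (3.3) with constant slopes $p,q$. That map is a translation on each of four quadrants. Their images are

$$\{x\ge q,\ y\ge-p\},\quad\{x\ge q-1,\ y<-p\},\quad\{x<q-1,\ y<1-p\},\quad\{x<q,\ y\ge1-p\}.$$

These are disjoint, so the map is injective. Hence so is its first-return map $\Pi$ on the set where cycles begin,

$$\Sigma=\{0\le x<q,\ y\ge1-p\}\cap(d^{-1}\mathbb Z)^2.$$

Adding $(0,Y)$ to a point of $\Sigma$ lengthens the successive runs by the integers $d^2\pi(\sigma)$, and adds $(0,Y)$ to the endpoint. Thus $\Pi$ commutes with this translation. It induces an injection, and therefore a permutation, of the finite set $\Sigma$ modulo $(0,Y)$.

There are consequently integers $j\ge1$ and $k$ such that

$$\Pi^j(0,mY)=(0,(m+k)Y)\qquad\text{for all } m\ge1.$$

Every cycle of (3.3) has a positive overshoot, so (3.4) gives $k\ge1$. Call these $j$ cycles a *climb*. Their runs have lengths $md^2\pi(\sigma)+O(1)$.

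Any succession of holds and climbs is conforming. Choose $c>0$ so that $cG_t$ increases by at most 1 in $j$ cycles. When at level $m$ before cycle $t$, climb if $m<cG_t$ and hold otherwise. Then $m-cG_t$ remains bounded. Hence $L_t\asymp G_t$, and (3.6) holds.

*Step 2: the priors.* We show that every conforming sequence of cycles satisfying (3.6) is generated by priors of the stated kind. Consider Player I. Let $\mathcal L$ consist of the numbers $n+\kappa-\frac12$, where $n$ ranges over his prescribed switching times. He switches twice per cycle, so $\sum_{\lambda\in\mathcal L}1/\lambda<\infty$. Therefore

$$Q(z)=\pm e^{-\sqrt z}\prod_{\lambda\in\mathcal L}\frac{\lambda-z}{\lambda+z}$$

is holomorphic for $\operatorname{Re}z>0$ and vanishes exactly on $\mathcal L$. Choose the sign so that $Q(n+\kappa)$ is positive when $\alpha_1$ is prescribed at time $n$, and negative otherwise.

Since $|Q(z)|\le\exp(-\sqrt{|z|/2})$, the integral

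$$\varphi(\tau)=\frac1{2\pi i}\int_{\operatorname{Re}z=c}e^{z\tau}Q(z)\,dz$$

is independent of $c>0$ and defines a real, infinitely differentiable function. Letting $c\to0$ shows that $\varphi$ is bounded. Letting $c\to\infty$ shows that it vanishes for $\tau\le0$. By Fourier inversion, its Laplace transform is $Q$. Put

$$\tau(\theta)=q\log\frac q\theta+(1-q)\log\frac{1-q}{1-\theta},\qquad \chi(\theta)=\varphi(\tau(\theta))\,\mathbf 1_{\theta>q}.$$

All derivatives of $\varphi$ vanish at zero, so $\chi$ is smooth and $|\chi|\le C|\theta-q|$. Multiply the reference density by $1+\epsilon'\chi$, with $\epsilon'>0$ small, and normalize.

Let $E$ denote expectation under the reference posterior at time $n$. Under the new prior, the posterior mean minus $q$ has the sign of

$$-\frac{x_n}{n+\kappa}+\epsilon' E[(\theta-q)\chi].\tag{3.14}$$

If $x_n\ne0$, then $|x_n|\ge1/d$, and

$$|E[(\theta-q)\chi]|\le CE(\theta-q)^2\le C\frac{1+|x_n|}{n+\kappa}\le C(d+1)\frac{|x_n|}{n+\kappa}.$$

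For small $\epsilon'$, the first term of (3.14) thus decides the sign at all such times.

If $x_n=0$, the reference posterior density is proportional to $e^{-(n+\kappa)\tau(\theta)}/[\theta(1-\theta)]$. Since $\tau'(\theta)=(\theta-q)/[\theta(1-\theta)]$, expression (3.14) is a positive multiple of

$$\int_0^\infty e^{-(n+\kappa)\tau}\varphi(\tau)\,d\tau=Q(n+\kappa).$$

In both cases the prescribed action is strictly optimal. For Player II, replace $q,-x_n,\alpha_1$ by $p,y_n,\beta_2$. Induction on $n$ completes the proof. ∎

These results determine how closely realized performance can follow the equilibrium. For a nonconstant function $R$ on the four states, let $D_n(R)$ be its total over the first $n$ plays minus $n\sum_\sigma\pi(\sigma)R(\sigma)$. For example, $R$ may be either player's return, or the indicator of an action.

PROPOSITION 5. *Let $f\ge1$ be nondecreasing.*

(a) *If some admissible priors give $D_n(R)=O(f(n))$ for some nonconstant $R$, then $\sum_n1/(nf(n))<\infty$.*

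(b) *If this series converges and $p^*,q^*$ are rational, then priors of the kind in Proposition 4 give $D_n(R)=O(f(n))$ for every $R$.*

(c) *If $q^*$ is irrational, no admissible priors give $B_n-nq^*=o(n^{1/4})$. The same holds for $p^*$ and $A_n$.*

PROOF. (a) In some state $R$ differs from its equilibrium mean. By Proposition 2, that state's run in cycle $t$ changes $D_n(R)$ by at least $cL_t$. So $L_{t+1}\le CL_t\le Cf(N_t)$, and

$$\sum_{N_t<n\le N_{t+1}}\frac1{nf(n)}\le\frac C{N_t}.$$

Now apply Proposition 3.

(b) When at level $m$ at time $n$, climb if $m<f(n)$ and hold otherwise. The level is always $O(f(n))$. A completed hold contributes nothing to $D_n(R)$. Each of the $O(m)$ completed climbs contributes $O(1)$, and the unfinished hold or climb contributes $O(m)$. Thus $D_n(R)=O(f(n))$.

To apply Step 2 above we must check (3.6). Cycles of the $r$th climb end after at least $cr^2$ plays, so climbs make a finite contribution. If cycle $t\ge3$ is a hold, then $L_{t-1}\ge cL_t\ge cf(N_{t-1})$. Hence

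$$\frac1{N_t}\le C\sum_{N_{t-2}<n\le N_{t-1}}\frac1{nf(n)},$$

and these bounds are summable.

(c) Suppose $B_n-nq^*=o(n^{1/4})$. As in (a), $L_t=o(N_t^{1/4})$. Choose $M=o(n^{1/4})$ that bounds both $|B_m-mq^*|$ for $m\le2n$ and the lengths of the cycles begun before $2n$.

The interval $[n,2n]$ meets $O(M)$ blocks. So one block has complete cycles occupying at least $cn/M$ plays of this interval. Its frequency of $\beta_1$ is a fraction with denominator at most $M$, and lies within $O(M^2/n)=o(n^{-1/2})$ of $q^*$.

The fractions obtained for $n$ and $2n$ have denominators $o(n^{1/4})$ and differ by $o(n^{-1/2})$. For large $n$ they are therefore equal. Since they converge to $q^*$, that number is rational. The argument for $p^*$ is the same. ∎

## 4. Illustrative Examples

EXAMPLE 1. Industry (1) of [6] has an entrant, Player I, and a market leader, Player II, with the following returns.

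| | $\beta_1$ | $\beta_2$ |
|---|---|---|
| $\alpha_1$ | 40, 20 | 20, 40 |
| $\alpha_2$ | 30, 30 | 80, 10 |

Here $p^*=1/2$ and $q^*=6/7$, and the equilibrium returns are $260/7$ and $25$. The beta priors used in [6] give $N_t=14t^2+O(t)$.

Proposition 4 supplies smooth priors for the same industry with $L_t\asymp t^\gamma$, for any $0<\gamma\le1$. Proposition 5 supplies priors under which the two firms earn $260n/7+O(\log^2n)$ and $25n+O(\log^2n)$ in $n$ plays. No admissible priors reduce either error to $O(\log n)$, or even to $O(\log n\log\log n)$.

EXAMPLE 2. In matching pennies, $p^*=q^*=1/2$. With $d=2$, a hold at level $m$ has run lengths $(m,m,m,m)$. A climb is a single cycle with run lengths $(m+1,m+2,m+3,m+4)$, and it ends at level $m+4$.

Suppose the competitors are to make $\lfloor\exp(r^\gamma)\rfloor$ holds after their $r$th climb, where $0<\gamma\le1$. These holds contribute an amount of order $r^{\gamma-2}$ to (3.6). For every $\gamma<1$, the entire history is therefore generated by a pair of smooth priors. For $\gamma=1$ it is generated by no admissible pair, although each of its finite initial segments is, as one sees by continuing the segment with climbs alone.

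## 5. Summary

We have examined cyclic 2 × 2 competition without the assumption of conjugate priors. For all admissible priors, cycle lengths are comparable to a nondecreasing sequence with bounded increments, and the ending times of the cycles have summable reciprocals. Beta priors give the fastest possible order of growth. When the equilibrium is rational, every order of growth allowed by these conditions occurs. The attainable bounds on posterior performance are then decided by the series $\sum1/(nf(n))$.

The priors that shorten the cycles are fitted to the game and to each other. They establish the limits of Bayesian behavior in this model, and we make no claim that they are typical.

Two questions remain. For an irrational equilibrium probability, Proposition 5(c) excludes errors $o(n^{1/4})$ in the corresponding action count, but we have not found the best attainable order. With more than two actions the indifference curves become hypersurfaces, and we do not know whether Proposition 1 has a counterpart there.
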